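\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,times,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\STAT}{\mathrm{STAT}}
\newcommand{\VSTAT}{\mathrm{VSTAT}}
\newcommand{\wn}[2]{\|#1\|_{(#2)}}

\title{Statistical Query Mean Estimation in $\ell_q$\\ from a Single Euclidean Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimating the mean of a distribution on the unit $\ell_q$ ball is the basic subroutine of \emph{statistical query} (SQ) algorithms for stochastic convex optimization. Feldman, Guzm\'an and Vempala determined its estimation complexity, up to logarithmic factors, for every $q\in[1,\infty]$. They treat $q>2$ and $q<2$ with different algorithms and different oracles, and derive their lower bounds from the theory of statistical dimension.

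We give a short, self-contained proof of all these bounds. One algorithm covers $1<q<\infty$: it makes one Euclidean estimate and one projection, and it is analyzed by H\"older's inequality. The lower bounds follow directly from Hoeffding's inequality. The proof also shows that a variance-sensitive oracle is not needed for $q<2$, and that for each fixed $q$ the logarithms in the upper bounds on estimation complexity can be removed.
\end{abstract}

\section{Introduction}

A statistical query (SQ) algorithm, in the sense of Kearns~\cite{Kea98}, never sees a sample from its input distribution. It submits bounded functions to an oracle and receives their expectations, each perturbed by at most a tolerance $\tau$. Its cost has two parts: the number of queries, and the \emph{estimation complexity} $1/\tau^2$, which is roughly the number of samples needed to answer one query.

Feldman, Guzm\'an and Vempala~\cite{FGV21} began the study of stochastic convex optimization in this model. At the center of their work is \emph{$\ell_q$ mean estimation}: given SQ access to a distribution on the unit $\ell_q$ ball of $\R^d$, find its mean up to $\ell_q$ error $\eps$. Their first-order methods, their center-of-gravity method and their halfspace learners all call an algorithm for this problem. Their main theorem, summarized in \cite[Table~1]{FGV21}, gives nearly matching upper and lower bounds for it, and for the associated problem of stochastic linear optimization over the $\ell_p$ ball, where $1/p+1/q=1$. This note gives a simpler proof of that theorem. We do not revisit the other results of \cite{FGV21}.

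\subsection{Overview of Results}

We prove the theorem in the following slightly stronger form.

\begin{theorem}\label{thm:main}
Let $d\ge2$, $q\in[1,\infty]$ and $0<\eps\le 1/2$. The estimation complexity of $\ell_q$ mean estimation with error $\eps$ obeys the bounds in the last two columns of Table~\ref{tab:main}. The upper bounds are achieved by efficient non-adaptive algorithms using the $\STAT$ oracle. The lower bounds hold for adaptive randomized algorithms that make $m$ queries to the stronger $\VSTAT$ oracle, and they also hold for linear optimization over the $\ell_p$ ball.
\end{theorem}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{|c|c|c|c|}
\hline
$q$ & Upper bound in \cite{FGV21} & Upper bound here & Lower bound (both papers)\\ \hline
$[1,2)$
& $\min\Big\{\frac{d^{2/q-1}}{\eps^2},\big(\frac{16\log d}{\eps}\big)^p\Big\}$
& $\min\Big\{\frac{d^{2/q-1}}{\eps^2},\big(\frac{16}{\eps}\big)^p\log d\Big\}$
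& $\frac{1}{\log (2m)}\min\Big\{\frac{d^{2/q-1}}{\eps^2},\frac{1}{(2\eps)^p}\Big\}$\\ \hline
$2$ & $1/\eps^2$ & $1/\eps^2$ & $1/\eps^2$\\ \hline
$(2,\infty)$ & $(\log d)^2/\eps^2$ & $(\log d)^{2/p}/\eps^2$ & $1/\eps^2$\\ \hline
$\infty$ & $1/\eps^2$ & $1/\eps^2$ & $1/\eps^2$\\ \hline
\end{tabular}
\caption{Estimation complexity, up to absolute constants. For $q=1$ the second term of each minimum is omitted. As in \cite{FGV21}, the algorithms make at most $2d$ and $2d\log d$ queries for the two terms of the first row, and at most $2d$, $3d\log d$ and $d$ queries for the other rows. The factors $16^p$ and $2^{-p}$ also arise in \cite{FGV21}, whose summary table suppresses them.}
\label{tab:main}
\end{table}

One more lemma, which Theorem~\ref{thm:main} does not need, gives estimation complexity $O_q(\eps^{-\max\{2,p\}})$ for every fixed $q\in(1,\infty)$, with no dependence on $d$ (Corollary~\ref{cor:nolog}).

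\subsection{Lifting, projection and interpolation}

The proof in \cite{FGV21} splits a vector into ``rings'' of coordinates of comparable size, plus a remainder, and solves a separate estimation problem for each piece. For $q>2$ it reconciles an $\ell_2$ estimate with an $\ell_\infty$ estimate in every ring. The range $q<2$ is the hard part and has its own algorithm. That algorithm separates positive and negative parts, uses the variance-sensitive oracle $\VSTAT$, and discards small answers. Its analysis then bounds the errors on small and large coordinates separately.

We keep the grouping by size, but use it to define a single \emph{lift} $\Phi$ of the $\ell_q$ ball into a weighted space of dimension $O(d\log d)$. The weights make every lifted point bounded in the $1$-norm, the $2$-norm and the $\infty$-norm simultaneously, whatever $q$ is. We estimate the mean of the lift once in the $2$-norm, and project the estimate onto a convex set known to contain that mean. The error is then
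\[
O(1)\text{ in the $1$-norm},\qquad O(\tau)\text{ in the $2$-norm},\qquad O(\tau)\text{ in the $\infty$-norm}.
\]
By H\"older's inequality its $q$-norm is $O(\tau)$ for $q\geq 2$ and $O(\tau^{2/p})$ for $q<2$. So the exponent $p$ in Table~\ref{tab:main} comes from the trivial bound in the $1$-norm, which costs no queries, and the range $q<2$ takes one line.

For the lower bounds we keep the hard distributions of \cite{FGV21} and apply Hoeffding's inequality to each query. This replaces the reduction to a decision problem, the discrimination norm, and the statistical dimension theorem of \cite{FGRVX17,FPV18}. The same computation gives the bound $\Omega(1/\eps^2)$, which has a separate argument in \cite{FGV21}.

\subsection{Related work}

The closest work is \cite{FGV21} itself. Besides the rings and the hard distributions, we take from it the use of Kashin's representation \cite{Kas77,LV10} for $q=2$, and the idea of combining $\ell_2$ and $\ell_\infty$ information for $q>2$. Kashin's theorem is a black box there. To leave nothing hidden we include its proof, by the classical volume argument of Szarek~\cite{Sza78} (see also \cite{Bal97}); Section~\ref{sec:l2} contains nothing new.

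Li, Nikolov, Razenshteyn and Waingarten~\cite{LNRW19} extend the case $q>2$ to symmetric norms with small type-2 constant. They also estimate ring by ring, and also use statistical dimension for their lower bounds. Feldman~\cite{Fel17} gives a simple coordinate-wise algorithm for $q=2$ under weaker assumptions on the distribution. It uses $\VSTAT$ and loses a factor of $\log^2(1/\eps)$, so it does not give the second row of Table~\ref{tab:main}.

Projecting a noisy mean onto a known convex set is a standard device in differential privacy \cite{NTZ13}; Ghazi et al.~\cite{GGKKM24} project onto an $\ell_1$ ball to handle sparse data. Proving SQ lower bounds directly, by answering according to a reference distribution, goes back to \cite{Kea98} (see also \cite{Szo09}). Lemma~\ref{lem:nolog} is a discrete form of a standard estimate from real interpolation theory \cite[Chapter~3]{BL76}.

\section{Preliminaries}

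We write $\B_q^d$ for the unit $\ell_q$ ball in $\R^d$, $p$ for the exponent conjugate to $q$, and $\log$ for the base 2 logarithm. Bold letters are random variables. The input is a distribution $D$ on $\B_q^d$, with mean $\bar w\doteq\E_{\bw\sim D}[\bw]$. \emph{Mean estimation} with error $\eps$ asks for $\tilde w$ with $\|\tilde w-\bar w\|_q\le\eps$. \emph{Linear optimization} with error $\eps$ asks for $x\in\B_p^d$ such that $\langle x,\bar w\rangle$ is within $\eps$ of its minimum value $-\|\bar w\|_q$. It reduces to mean estimation with error $\eps/2$, because $\langle\cdot,\tilde w\rangle$ and $\langle\cdot,\bar w\rangle$ then differ by at most $\eps/2$ on $\B_p^d$.

\paragraph{Statistical Queries:} We use the two standard oracles.

\begin{definition}[\cite{Kea98,FGRVX17}]
Let $\phi$ be a query function and $P\doteq\E_{\bw\sim D}[\phi(\bw)]$. The oracle $\STAT(\tau)$ accepts $\phi$ with values in $[-1,1]$ and may return any number within $\tau$ of $P$. The oracle $\VSTAT(n)$ accepts $\phi$ with values in $[0,1]$ and may return any number within $\max\{1/n,\sqrt{P(1-P)/n}\}$ of $P$. The respective estimation complexities are $1/\tau^2$ and $n$.
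\end{definition}

For $n\ge4$, asking $\VSTAT(n)$ about $(1+\phi)/2$ simulates $\STAT(1/\sqrt n)$. An algorithm solves a problem if it succeeds with probability at least $2/3$ for every $D$ and every legal behavior of the oracle. Like \cite{FGV21}, we disregard numerical precision when calling an algorithm efficient.

\paragraph{Standard facts:} Besides H\"older's inequality and elementary convexity we use three facts. The volume of $\B_1^M$ is $2^M/M!$. For $\delta\le1$, the unit sphere of $\R^N$ has a $\delta$-net with at most $(3/\delta)^N$ points. Finally, Hoeffding's inequality says that $\Pr[|\langle\bv,c\rangle|>t]\le2\exp(-t^2/(2\|c\|_2^2))$ for $\bv$ uniform in $\{-1,1\}^k$, $c\neq0$ and $t\ge0$.

\section{Mean Estimation and Linear Optimization}

For $q=\infty$ it is enough to ask $\STAT(\eps)$ for each of the $d$ coordinates. We next recall the Euclidean case, then derive all remaining upper bounds from it, and finally prove the lower bounds. Throughout, $K\doteq200$.

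\subsection{$\ell_2$ Mean Estimation}\label{sec:l2}

The oracle estimates means in a cube. Up to a constant factor, the Euclidean ball is a projection of a cube of twice its dimension.

\begin{lemma}[Kashin]\label{lem:kashin}
Let $M=2N$ and let $\bU$ be a uniformly random $M\times N$ matrix with orthonormal columns. With probability at least $1-2^{-N}$,
\begin{equation}\label{eq:kashin}
\B_2^N\subseteq \frac{K}{\sqrt M}\,\bU^{\top}\B_\infty^M .
\end{equation}
\end{lemma}

\begin{proof}
Let $\delta=1/K$, fix a unit vector $x$, and let $\by$ be uniform in $\B_2^M$. Then $\bU x$ is distributed as $\by/\|\by\|_2$, whose $\ell_1$ norm is at least $\|\by\|_1$. Since $\B_2^M$ contains a cube of side $2/\sqrt M$,
\[
\Pr\big[\|\bU x\|_1\le2\delta\sqrt M\big]\le\Pr\big[\|\by\|_1\le2\delta\sqrt M\big]\le\frac{(4\delta\sqrt M)^M/M!}{(2/\sqrt M)^M}\le(2e\delta)^M .
\]
So, except with probability $(3/\delta)^N(2e\delta)^{2N}=(12e^2\delta)^N\le2^{-N}$, every point $x$ of a $\delta$-net of the sphere has $\|\bU x\|_1>2\delta\sqrt M$. Moving $x$ by $\delta$ changes $\|\bU x\|_1$ by at most $\delta\sqrt M$. Hence $\frac{K}{\sqrt M}\|\bU x\|_1\ge\|x\|_2$ for all $x$. The two sides of this inequality are the support functions of the two closed convex sets in \eqref{eq:kashin}.
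\end{proof}

We use the lemma only with $N\ge d$. The matrix is drawn once, independently of $D$, and is the only randomness in our algorithms. From now on $U$ denotes a matrix satisfying \eqref{eq:kashin}.

\begin{theorem}\label{thm:l2}
The mean of any distribution on $\B_2^N$ can be found efficiently with $\ell_2$ error $K\tau$ from $2N$ non-adaptive queries to $\STAT(\tau)$.
\end{theorem}

\begin{proof}
For $w\in\B_2^N$ let $a(w)$ be the vector of least $\ell_2$ norm among those $a\in\B_\infty^M$ with $w=\frac K{\sqrt M}U^\top a$. It exists by \eqref{eq:kashin} and is the solution of a convex quadratic program. Query the $M$ coordinates of $a(\cdot)$, let $\tilde a$ be the vector of answers, and output $\tilde w\doteq\frac K{\sqrt M}U^\top\tilde a$. Since $U^\top$ is a contraction,
$\|\tilde w-\bar w\|_2\le\frac K{\sqrt M}\|\tilde a-\E[a(\bw)]\|_2\le K\tau$.
\end{proof}

For $q\le2$ we have $\B_q^d\subseteq\B_2^d$ and $\|\cdot\|_q\le d^{1/q-1/2}\|\cdot\|_2$. Theorem~\ref{thm:l2} therefore solves $\ell_q$ mean estimation with $2d$ queries and estimation complexity $K^2d^{2/q-1}/\eps^2$. This is the upper bound in the second row of Table~\ref{tab:main}, and the first term in the first row.

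\subsection{$\ell_q$ Mean Estimation for $1<q<\infty$}\label{sec:lq}

Let $L\doteq\lceil\log_4d\rceil$, so that $1\le L\le\log d$. We work with arrays $z=(z_{ij})$, where $1\le i\le d$ and $0\le j<L$, and with the weighted norms
\[
\wn zr\doteq\Big(\sum_{i,j}4^{-j}|z_{ij}|^r\Big)^{1/r},\qquad \wn z\infty\doteq\max_{i,j}|z_{ij}| .
\]
The \emph{level} of $t\in[-1,1]$ is the largest $j\in\{0,\dots,L-1\}$ with $|t|^q\le4^{-j}$. Define the lift $\Phi$ on $\B_q^d$, and a linear map $T$ back to $\R^d$, by
\[
\Phi(w)_{ij}\doteq\begin{cases}4^{j/q}\,w_i&\text{if $w_i$ has level $j$,}\\0&\text{otherwise,}\end{cases}
\qquad\qquad (Tz)_i\doteq\sum_j4^{-j/q}z_{ij}.
\]
Clearly $T\Phi(w)=w$.

\begin{lemma}\label{lem:lift}
Every $w\in\B_q^d$ satisfies $\wn{\Phi(w)}\infty\le1$, $\wn{\Phi(w)}1\le8$ and $\wn{\Phi(w)}2\le3$. Every array $z$ satisfies $\|Tz\|_q\le L^{1/p}\wn zq$.
\end{lemma}

\begin{proof}
The first bound holds by the definition of level. If $w_i$ has level $j$, then either $4^{-j}<4|w_i|^q$, or $j=L-1$ and $4^{-j}\le4/d$. Hence
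\[
\wn{\Phi(w)}2^2\le\wn{\Phi(w)}1\le\sum_i\big(4|w_i|^q+4/d\big)\le8 .
\]
For the last claim, sum H\"older's inequality $|(Tz)_i|^q\le L^{q-1}\sum_j4^{-j}|z_{ij}|^q$ over $i$.
\end{proof}

\begin{theorem}\label{thm:lq}
Let $1<q<\infty$. An efficient algorithm making at most $3d\log d$ non-adaptive queries to $\STAT(\tau)$ finds $\tilde w$ with
\[
\|\tilde w-\bar w\|_q\le L^{1/p}\cdot\begin{cases}3K\tau&\text{if }q\ge2,\\ 16\,(K\tau)^{2/p}&\text{if }q<2.\end{cases}
\]
For $q<2$, at most $2d\log d$ queries are needed.
\end{theorem}

\begin{proof}
Let $\bar z\doteq\E[\Phi(\bw)]$, so that $T\bar z=\bar w$. The algorithm has three steps.
\begin{enumerate}
\item Apply Theorem~\ref{thm:l2} to the vector $\big(2^{-j}\Phi(\bw)_{ij}/3\big)_{i,j}$, which lies in $\B_2^{dL}$ by Lemma~\ref{lem:lift}, and undo the scaling. With $2dL$ queries this gives an array $y$ with $\wn{y-\bar z}2\le3K\tau$.
\item Query the $dL$ entries of $\Phi$. This gives an array $b$ with $\wn{b-\bar z}\infty\le\tau$.
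\item Output $\tilde w\doteq T\tilde z$, where $\tilde z$ is the point nearest to $y$, in the norm $\wn\cdot2$, of the convex set
\[
C\doteq\big\{z:\ \wn z1\le8,\ \ \wn{z-b}\infty\le\tau\big\}.
\]
\end{enumerate}
Step 3 is a convex quadratic program. By Lemma~\ref{lem:lift} and convexity, $\bar z\in C$. Euclidean projection onto $C$ does not increase the distance to a point of $C$. So the error $h\doteq\tilde z-\bar z$, which is a difference of two points of $C$, satisfies
\[
\wn h1\le16,\qquad\wn h2\le3K\tau,\qquad\wn h\infty\le2\tau .
\]
Now $\|\tilde w-\bar w\|_q=\|Th\|_q\le L^{1/p}\wn hq$, and H\"older's inequality gives
\begin{align}
\wn hq&\le\wn h2^{2/q}\,\wn h\infty^{1-2/q}\le3K\tau&&\text{if }q\ge2,\label{eq:large}\\
\wn hq&\le\wn h1^{1-2/p}\,\wn h2^{2/p}\le16\,(K\tau)^{2/p}&&\text{if }q<2.\label{eq:small}
\end{align}
Since \eqref{eq:small} does not involve $\wn h\infty$, for $q<2$ we may drop Step 2 and the constraint involving $b$.
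\end{proof}

Setting the error equal to $\eps$ gives $1/\tau^2=9K^2L^{2/p}/\eps^2$ for $q\ge2$, and $1/\tau^2=K^2L\,(16/\eps)^p$ for $q<2$. This completes the upper bounds of Theorem~\ref{thm:main}.

\subsection{Lower Bounds}\label{sec:lower}

The hard inputs are small perturbations of the uniform distribution on $k$ basis vectors and their negatives. Any fixed query fails to notice almost all of these perturbations.

\begin{theorem}\label{thm:lower}
Let $1\le k\le d$ be an integer with $\eps k^{1/p}\le1/2$. Suppose that an algorithm solves $\ell_q$ mean estimation, or linear optimization over $\B_p^d$, with error $\eps$ using at most $m\geq1$ queries to $\VSTAT(n)$. Then
\[
n\ge\frac{k^{2/q-1}}{72\,\eps^2\ln(12m)}\qquad\text{and}\qquad n>\frac1{36\,\eps^2}.
\]
\end{theorem}

\begin{proof}
Let $\alpha\doteq\frac32\eps k^{1/p}\le\frac34$, and let $D_0$ be uniform on $\pm e_1,\dots,\pm e_k$. For $v\in\{-1,1\}^k$ let $D_v$ give the point $\pm e_i$ probability $(1\pm\alpha v_i)/(2k)$. The means of $D_v$ and $D_{-v}$ are opposite vectors of $\ell_q$ norm $\alpha k^{-1/p}=\frac32\eps$. So in either problem no output is correct for both $v$ and $-v$.

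Fix a query $\phi$. Let $P$ and $P_v$ be its expectations under $D_0$ and $D_v$, and let $\sigma^2\doteq P(1-P)$. Since $D_v\ge D_0/4$ pointwise, we have $P_v\ge P/4$ and $1-P_v\ge(1-P)/4$. Thus $P$ is a legal answer for $D_v$ whenever $|P_v-P|\le\sigma/(4\sqrt n)$. Moreover $P_v-P=\langle v,c\rangle$, where $c_i\doteq\frac\alpha{2k}(\phi(e_i)-\phi(-e_i))$, and
\[
\|c\|_2^2\le\frac{\alpha^2}{2k^2}\sum_{i=1}^k\Big[(\phi(e_i)-P)^2+(\phi(-e_i)-P)^2\Big]=\frac{\alpha^2}k\,\mathrm{Var}_{D_0}[\phi]\le\frac{\alpha^2\sigma^2}k .
\]
By Hoeffding's inequality, $P$ is illegal for at most a fraction $\eta\doteq2\exp(-k/(32\alpha^2n))$ of the vectors $v$. (If $c=0$ it is always legal.)

Let the oracle for $D_v$ answer $P$ when that is legal, and $P_v$ otherwise. Fix the algorithm's coins and consider its run on the exact answers for $D_0$. For all but a fraction $m\eta$ of the vectors $v$, the run on $D_v$ is identical to this one. The output of this run is correct for at most half of all $v$. Averaging over the coins gives $2/3\le1/2+m\eta$. This rearranges to the first bound, since $1-2/p=2/q-1$.

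For the second bound use the same construction with $k=1$, and suppose that $n\le1/(36\eps^2)$. Then $|P_v-P|\le\alpha\sigma\le\sigma/(4\sqrt n)$ for every query and both $v$. So $P$ is always legal, and the average success probability is at most $1/2$.
\end{proof}

The second bound gives the last three rows of Table~\ref{tab:main}. For the first row take $k=d$ if $\eps d^{1/p}\le1/2$, which includes the case $q=1$. Otherwise take $k=\lfloor(2\eps)^{-p}\rfloor\ge\frac12(2\eps)^{-p}$, for which $k^{2/q-1}/\eps^2\ge2(2\eps)^{-p}$. This finishes the proof of Theorem~\ref{thm:main}.

In the form used in \cite{FGV21}, the first bound says that $\frac1{12}e^{r/72}$ queries to $\VSTAT(k^{2/q-1}/(r\eps^2))$ are necessary, for every $r>0$.

\section{Refinements}

This section is not needed for Theorem~\ref{thm:main}.

\subsection{Dimension-Independent Bounds}

The factor $L^{1/p}$ in Theorem~\ref{thm:lq} allows all levels to contribute equally to the error. If we interpolate within each coordinate before summing over levels, the contributions are dominated by two geometric series.

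\begin{lemma}\label{lem:nolog}
Let $1\le r<q<s\le\infty$, $\beta\doteq1/r-1/q$, $\gamma\doteq1/q-1/s$ and $\theta\doteq\gamma/(\beta+\gamma)$. Every array $h$ satisfies
\[
\|Th\|_q\le\Lambda\,\wn hr^\theta\,\wn hs^{1-\theta},\qquad\text{where }\Lambda\doteq\frac1{1-4^{-\beta}}+\frac1{1-4^{-\gamma}} .
\]
\end{lemma}

\begin{proof}
Let $A_i$ and $B_i$ be the norms $\wn\cdot r$ and $\wn\cdot s$ of the $i$-th row of $h$. Then
\[
4^{-j/q}|h_{ij}|\le\min\big\{4^{j\beta}A_i,\ 4^{-j\gamma}B_i\big\}.
\]
For a nonzero row the two expressions agree at some real number $j_0$, and their common value is $A_i^\theta B_i^{1-\theta}$. Summing the first over $j\le j_0$ and the second over $j>j_0$ gives $|(Th)_i|\le\Lambda A_i^\theta B_i^{1-\theta}$. Since $1/q=\theta/r+(1-\theta)/s$, H\"older's inequality over $i$ completes the proof.
\end{proof}

\begin{corollary}\label{cor:nolog}
For every fixed $q\in(1,\infty)$, $\ell_q$ mean estimation can be solved efficiently by at most $3d\log d$ non-adaptive $\STAT$ queries with estimation complexity $O_q(\eps^{-\max\{2,p\}})$.
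\end{corollary}

\begin{proof}
The case $q=2$ is Theorem~\ref{thm:l2}. Otherwise take $(r,s)=(2,\infty)$ if $q>2$ and $(r,s)=(1,2)$ if $q<2$. The product of norms in Lemma~\ref{lem:nolog} is then the one bounded in \eqref{eq:large} or \eqref{eq:small}. So Theorem~\ref{thm:lq} holds with $L^{1/p}$ replaced by $\Lambda$, which depends only on $q$.
\end{proof}

For $q>2$ this matches Theorem~\ref{thm:lower} up to a factor depending on $q$. In that range a dimension-independent bound also follows, by the duality of Section~\ref{sec:l2}, from the harder theorem of Johnson and Schechtman~\cite{JS82} that $\ell_p^d$ embeds into $\ell_1^{O(d)}$ for fixed $1<p<2$.

\subsection{Deterministic Variants}

For $q<2$, two of the algorithms in \cite{FGV21} need no random matrix. We check that this feature can be retained.

\begin{remark}[$1<q<2$]
If $\VSTAT(n)$ is available, Step 1 can be done entry by entry, in the spirit of \cite{FGV21,Fel17}. Query the positive and the negative part of each entry of $\Phi$, and replace each answer $u$ by $\max\{u-1/n,0\}$. The result is within $2\sqrt{P/n}$ of the true value $P$. Indeed, if $P\le1/n$ it lies in $[0,P]$, and otherwise the tolerance and the shift are each at most $\sqrt{P/n}$. Subtracting the two parts gives an array $y$ with
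\[
\wn{y-\bar z}2^2\le\frac8n\,\E\big[\wn{\Phi(\bw)}1\big]\le\frac{64}n .
\]
By the first inequality in \eqref{eq:small}, the final error is at most $16(L/(4n))^{1/p}$. So a deterministic algorithm achieves error $\eps$ with $2d\log d$ queries to $\VSTAT((16/\eps)^p\log d)$.
\end{remark}

\begin{remark}[$q=1$]
Here the argument of \cite{FGV21} is already immediate. Let $H$ consist of $d$ columns of a $\pm1$ Hadamard matrix of order $M\le2d$. For $w\in\B_1^d$ the coordinates of $Hw$ lie in $[-1,1]$. Querying them and applying $H^\top/M$ to the answers gives $\ell_2$ error at most $\tau$, and hence $\ell_1$ error at most $\sqrt d\,\tau$.
\end{remark}

\section{Conclusions}

After a suitable lift, the ranges $q<2$ and $q>2$ of SQ mean estimation differ only in whether the Euclidean error bound is interpolated with the $1$-norm or with the $\infty$-norm. Our argument leaves two questions unanswered.
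\begin{enumerate}
\item The lift increases the dimension by a factor of order $\log d$. For fixed $1<q<2$, can estimation complexity $O_q(\eps^{-p})$ be achieved with $O(d)$ queries?
\item The constant $\Lambda$ diverges as $q\to2$ and as $q\to\infty$, although both limiting problems have complexity $O(1/\eps^2)$. Is there an equally short argument that gives $O(1/\eps^2)$ uniformly over $q\ge2$ with $O(d\log d)$ queries?
\end{enumerate}

\end{document}
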